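\documentclass[10pt,conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Rp}{R^{*p}}
\newcommand{\Rl}{R^{\mathrm{lin}}}
\newcommand{\nl}{\nu^{\mathrm{lin}}}

\title{Demand Privacy in Two-File Coded Caching Costs a Constant Fraction of Extra Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A demand-private coded caching scheme for two files and $K$ users can be built from any non-private scheme for $2K$ users. For $K=2$, the private trade-off equals the non-private trade-off for three users, and later results have been consistent with privacy costing one extra user for every $K$. We show that it costs more. For two files, $K\ge3$ and $n\le\max\{K+1,\,1.289K\}$, a linear non-private scheme for $n$ users achieves a memory-rate pair that no private scheme for $K$ users achieves. In the other direction, every pair achieved by a \emph{linear} non-private scheme for $n\ge(3K+1)/2$ users is achievable with privacy for $K$ users. For cache sizes $M\le2/K$, about $\sqrt2K$ users suffice without any linearity assumption. We also determine the optimal non-private rate for two files and $n$ users to within $O(n^{-3})$ for $1/n\le M\le8/(5n)$. This gives the exact asymptotic number of users that privacy costs at $M=\alpha/K$ for $1<\alpha\le1.24$.
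\end{abstract}

\section{Introduction}

Maddah-Ali and Niesen~\cite{MN} introduced coded caching for a server that holds $N$ files and reaches $K$ users over a noiseless broadcast link. The caches are filled before the demands are known, and one broadcast then serves all the users. The basic question is how the broadcast rate $R$ trades off against the cache size $M$.

Demand privacy asks in addition that no user learn anything about the demands of the others. Wan and Caire~\cite{WC} and Kamath~\cite{Kam} obtained it by adding virtual users: any non-private scheme for $NK$ users yields a private scheme for $K$ users with the same $(M,R)$. Kamath, Ravi and Dey~\cite{KRD} showed that this non-private scheme has to serve only a restricted set of demands, and they found the exact private trade-off for $N=K=2$. They noticed that their bound $3M+3R\ge5$ is also Tian's bound~\cite{Tian} for two files and \emph{three} users without privacy. In fact the two trade-offs are identical.

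The same pattern has appeared for larger $K$. For two files, the private scheme of Gurjarpadhye \emph{et al.}~\cite{GRK} has the rates of the non-private scheme of Yu \emph{et al.}~\cite{YMA} for $K+1$ users. The private scheme of Lu, Liu and Kang~\cite{LLK} has the rates of the non-private scheme of Tian and Chen~\cite{TC} for $K+1$ users. Together, these two private schemes are optimal for $K=3$, and for every $K$ when the cache is small or large~\cite{LLK}. Exact results for more files appear in~\cite{GRK,LLKL,XCCX}. In this paper we ask how many users privacy really costs for two files: one, as these results suggest, or $K$, as the general reduction spends.

The difficulty lies on the non-private side. For two files and $n$ users, the cut-set bound $R\ge2-2M$ is tight for $M\le1/n$~\cite{CFL}. Schemes and lower bounds for somewhat larger caches were given in~\cite{SG,TC,Tian,KRJ}, but for $n\ge4$ the trade-off just above $1/n$ has remained open; see the recent account in~\cite{Tun}.

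Our contributions, all for $N=2$, are the following.
\begin{enumerate}
\item In Theorem~\ref{th:scheme} we give a new linear non-private scheme. Its cache placement is dual to a regenerating code for distributed storage.

\item In Theorem~\ref{th:nonprivate} we give a lower bound for all non-private schemes that matches this scheme asymptotically. For $1/n\le M\le8/(5n)$, the optimal rate is
\begin{equation*}
2-2M+\frac{8(nM-1)}{3n^2}+O(n^{-3}).
\end{equation*}
Memory sharing between the points of~\cite{CFL,TC} gives the constant $4$ in place of $8/3$.

\item Theorem~\ref{th:main} is our main result. For $K\ge3$, no reduction that preserves $(M,R)$ can start from an arbitrary non-private scheme for $n\le\max\{K+1,1.289K\}$ users. If the non-private scheme is linear, then $n\ge(3K+1)/2$ users suffice at every cache size. For $M\le2/K$, about $\sqrt2K$ users suffice for arbitrary schemes.

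\item We deduce two exact answers, both for arbitrary schemes. Three private users require exactly five non-private users (Corollary~\ref{cor:nu}). At $M=\alpha/K$ with $1<\alpha\le1.24$, we find the limiting ratio of the two numbers of users (Corollary~\ref{cor:rate}).
\end{enumerate}

Sec.~\ref{sec:problem} contains the model and the earlier results that we use. Our results and their proofs are in Sec.~\ref{sec:results}.

\section{Problem formulation and definitions}
\label{sec:problem}

The server holds two independent, uniformly distributed files $A$ and $B$ of equal size. Cache sizes, rates and entropies are measured in units of one file. We write $[n]=\{0,\ldots,n-1\}$ and $x^+=\max\{x,0\}$. For an integer $x$, we put $T(x)=x(x+1)/2$ if $x\ge0$ and $T(x)=0$ otherwise.

{\bf Non-private coded caching scheme:} User $k\in[n]$ stores a function $Z_k$ of $(A,B)$ of size at most $M$. We describe a demand by the set $J\subseteq[n]$ of users who request $B$; the other users request $A$. The server broadcasts a function $X_J$ of $(A,B)$ of size at most $R$. Each user $k$ must recover its file from $(Z_k,X_J,J)$. The scheme is \emph{linear} if the files are vectors over a finite field and all $Z_k$ and $X_J$ are linear in $(A,B)$.

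{\bf Private coded caching scheme:} We use the model of~\cite{KRD}. There are $K$ users with independent uniform demands $D_k$. The server may use private randomness. Each cache may include a key of negligible size, and the broadcast $X$ may include a header of negligible size. User $k$ must recover its file from $(Z_k,X,D_k)$, and
\begin{equation*}
I\bigl((D_l)_{l\ne k};\,Z_k,X,D_k\bigr)=0 .
\end{equation*}

As usual, limits of achievable pairs count as achievable. Let $R^*_{2,n}(M)$, $\Rl_{2,n}(M)$ and $\Rp_{2,K}(M)$ be the least achievable rates of non-private, linear non-private and private schemes. By memory sharing, $R^*_{2,n}$ and $\Rp_{2,K}$ are convex in $M$. Since a user can be deleted, $R^*_{2,n}$ and $\Rl_{2,n}$ are non-decreasing in $n$.

\begin{definition}
Let $\nu(K)$ be the least $n$ such that $\Rp_{2,K}(M)\le R^*_{2,n}(M)$ for all $M$. Define $\nl(K)$ in the same way, with $\Rl_{2,n}$ in place of $R^*_{2,n}$.
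\end{definition}

Clearly $\nl(K)\le\nu(K)$. We call
\begin{equation*}
\eta=R-(2-2M)
\end{equation*}
the \emph{excess} of a pair $(M,R)$ over the cut-set bound.

For $K\ge2$ and $u\in[0,1]$, define
\begin{equation*}
f_r(u)=\frac{2r(K+1)u-r(r+1)}{K(K+1)},\quad f(u)=\max_{0\le r\le K}f_r(u),
\end{equation*}
where $r$ is an integer. The function $f$ takes the value $\frac{t(t-1)}{K(K+1)}$ at $u=\frac t{K+1}$, and it equals $f_r$ between $\frac r{K+1}$ and $\frac{r+1}{K+1}$. We use the following known results.

\begin{theorem}
\label{th:known}
Let $K\ge2$.
\begin{enumerate}
\item[(a)] \cite{WC,Kam} We have $\nu(K)\le2K$.
\item[(b)] \cite[Theorem~2]{GRK}, \cite[Theorem~1]{LLK} For $u\in[0,1]$, the pairs $(2-2u,\,u+f(u))$ and $(u+f(u),\,2-2u)$ are achievable with privacy for $K$ users.
\item[(c)] \cite[Theorem~2, Corollary~1]{LLK} For all $M$,
\begin{equation}
\Rp_{2,K}(M)\ge2-2M+\frac{4\bigl((K+1)M-1\bigr)^+}{(K+1)(K+2)},
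\label{eq:lu}
\end{equation}
with equality for $M\le2/K$.
\end{enumerate}
\end{theorem}

\begin{remark}
The schemes in (a) and (b) remain private when users collude and know both files; see~\cite[Remark~2]{GRK} and~\cite[Remark~3]{LLKL}. Our results therefore hold under this stronger requirement too.
\end{remark}

\section{Results}
\label{sec:results}

We begin with the non-private scheme. Let $\F$ be a field of characteristic $2$ that is large enough in terms of $n$. Each generic choice below asks that finitely many nonzero polynomials not vanish, so it can be made over $\F$.

\begin{definition}
A \emph{file code} consists of an $h$-dimensional space $\cW$ over $\F$ and linear maps $L_k:\cW\to\F^z$, $k\in[n]$. Let $J\subset[n]$ with $1\le|J|\le n-1$. A \emph{$(v,\delta)$-subspace for $J$} is a $v$-dimensional subspace $V\subseteq\cW$ such that $L_k$ is injective on $V$ for $k\notin J$, and $\dim L_k(V)\le\delta$ for $k\in J$.
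\end{definition}

The parameters $h,z,v,\delta$ add under direct sums of file codes. Also, $v$ can be lowered by passing to a subspace. The next lemma uses an idea of Tian and Chen~\cite{TC}: each user stores a generic compression of its symbols from both files.

\begin{lemma}
\label{lem:code}
Consider a file code and integers $\delta_J\ge0$ with $\delta_J+\delta_{J^c}\le e$. Suppose that every $J$ with $1\le|J|\le n-1$ has a $(z-\delta_{J^c},\delta_J)$-subspace $V_J$, and that $2z-e\le h$. Then a linear scheme achieves $M=z/h$ with excess $e/h$.
\end{lemma}
\begin{IEEEproof}
The files take values in $\cW$. User $k$ stores $\Phi_k(L_k(A),L_k(B))$, where $\Phi_k:\F^{2z}\to\F^z$ is a generic linear map. For the demand $J$, the server sends $A$ modulo $V_J$ and $B$ modulo $V_{J^c}$. This takes at most $2h-2z+e$ symbols.

Consider a user $k\notin J$; the other case is symmetric. From the broadcast, it knows $(L_k(A),L_k(B))$ modulo $L_k(V_J)\times L_k(V_{J^c})$. This subspace has dimension at most $(z-\delta_{J^c})+\delta_{J^c}=z$, so $\Phi_k$ is injective on it. The user therefore recovers $L_k(A)$. It then recovers $A$, because $L_k$ is injective on $V_J$.

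If all users request the same file, the server sends that file, which takes $h\le2h-2z+e$ symbols.
\end{IEEEproof}

The excess is governed by the sum $\delta_J+\delta_{J^c}$, and at most one of $J$ and $J^c$ contains more than half of the users. So it pays to make $\delta_J$ vanish when $J$ is small. Put $p=\lfloor n/2\rfloor$.

\begin{lemma}
\label{lem:blocks}
There are two file codes with $z=n-1$ and the following properties.
\begin{enumerate}
\item[(a)] The \emph{edge code} has $h=\binom n2$. Every $J$ has an $(n-1,1)$-subspace and an $(n-1-|J|,0)$-subspace.
\item[(b)] The \emph{extended edge code} has $h=\binom n2+\binom{p+1}2$. Every $J$ has an $(n-1,1)$-subspace. If $|J|\le p$, then $J$ also has an $(n-1,0)$-subspace.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) A word $b$ has one symbol $b_{kl}=b_{lk}$ for each pair of users, and $L_k(b)=(b_{kl})_{l\ne k}$. Let $\chi$ be the indicator vector of $J^c$. Let $V$ consist of the words
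\begin{equation*}
b_{kl}=y_k\chi_l+y_l\chi_k,\qquad y\in\F^n .
\end{equation*}
The choice $y=\chi$ gives the zero word. If $k\notin J$ and $L_k(b)=0$, then $y=y_k\chi$, so $b=0$. Hence $\dim V=n-1$ and $L_k$ is injective on $V$. If $k\in J$, then $L_k(b)$ is $y_k$ times a fixed vector. Thus $V$ is an $(n-1,1)$-subspace. Requiring $y_k=0$ for all $k\in J$ gives an $(n-1-|J|,0)$-subspace.

(b) Append a vector $c$ of $\binom{p+1}2$ new symbols, and put $L_k(b,c)=L_k(b)+G_kc$ with generic matrices $G_k$. The subspace $V\times\{0\}$ is still an $(n-1,1)$-subspace.

For a set $I$ of $p+1$ users, the image of $b\mapsto(L_k(b))_{k\in I}$ is defined by one equation for each pair in $I$. Its codimension is $\binom{p+1}2$. So $(b,c)\mapsto(L_k(b,c))_{k\in I}$ is onto for every such $I$.

Now let $|J|\le p$ and $U=\bigcap_{k\in J}\ker L_k$. It follows that $L_k(U)=\F^{n-1}$ for each $k\notin J$. A generic subspace of $U$ of dimension $n-1$ is then an $(n-1,0)$-subspace.
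\end{IEEEproof}

\begin{remark}
View a file code as the set of words $(L_k(w))_{k\in[n]}$. The dual of the extended edge code is a subcode of the edge code in which any $n-p-1$ users determine the word. This is a repair-by-transfer regenerating code of the kind constructed by Shah \emph{et al.}~\cite{SRKR}.
\end{remark}

\begin{theorem}
\label{th:scheme}
Let $n\ge4$ and $h_n=\binom n2+\frac{p^2-1}2$. A linear non-private scheme for two files and $n$ users achieves the cache size $M_n=(n-1)/h_n$ with excess $1/h_n$.
\end{theorem}

Before the proof, we show the method for $n=4$, with weights tuned to that case.

\begin{example}
\label{ex:four}
Take three edge codes and one extended edge code, so that $h=27$ and $z=12$. For $|J|=3$, there is a $(12,4)$-subspace. For $|J|=2$, we use the $(3,1)$-subspace in two edge codes, the $(1,0)$-subspace in the third, and the $(3,0)$-subspace in the extended code. This gives a $(10,2)$-subspace. For $|J|=1$, there is a $(9,0)$-subspace, which we shrink to dimension $8$.

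Lemma~\ref{lem:code} applies with $e=4$ and gives $(M,R)=(\frac49,\frac{34}{27})$. On the other hand, \eqref{eq:lu} gives $\Rp_{2,3}(\frac49)\ge\frac{19}{15}>\frac{34}{27}$. So at this cache size, four non-private users can be served at a lower rate than three private users.
\end{example}

{\it Proof of Theorem~\ref{th:scheme}:}
Take one edge code and $p-1$ extended edge codes. Then $z=p(n-1)$ and $h=ph_n$. By Lemma~\ref{lem:blocks}, the set $J$ has
\begin{itemize}
\item a $(z,p)$-subspace if $|J|>n/2$,
\item a $(z,1)$-subspace if $|J|=n/2$,
\item a $(z-|J|,0)$-subspace if $|J|<n/2$.
\end{itemize}
Let $\delta_J$ be $p$, $1$ and $0$ in these three cases. Each subspace has dimension at least $z-\delta_{J^c}$, and $\delta_J+\delta_{J^c}\le p$. Moreover, $2z-p=p(2n-3)\le p\binom n2\le h$. Lemma~\ref{lem:code} with $e=p$ completes the proof.
\hfill$\blacksquare$

\medskip
We turn to lower bounds. Fix a non-private scheme for $n$ users that achieves $(M,R)$ with excess $\eta$. By sharing memory among all relabelings of the users and the files, we may assume that joint entropies are invariant under these relabelings~\cite[Proposition~3.1]{Tian}. This step preserves linearity. For $1\le j\le n-1$, a set $J$ of size $j$ and a user $k\in J$, define
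\begin{equation*}
v_j=H(A\mid B,X_J),\qquad \delta_j=H(Z_k\mid B,X_J),
\end{equation*}
and let $\sigma=H(Z_k\mid B)$.

\begin{lemma}
\label{lem:basic}
For $1\le j\le n-1$,
\begin{align}
v_j-\delta_j&\ge2-M-R=M-\eta,\label{eq:a}\\
\delta_j+\delta_{n-j}&\le\eta,\label{eq:b}\\
R&\ge2(1-\sigma)-(v_j-\delta_j).\label{eq:c}
\end{align}
\end{lemma}
\begin{IEEEproof}
User $k\in J$ recovers $B$, and $H(A\mid B,X_J,Z_k)=v_j-\delta_j$. Hence
\begin{equation*}
M+R\ge H(Z_k,X_J,B)=2-(v_j-\delta_j),
\end{equation*}
which is~\eqref{eq:a}. By file symmetry, $H(B\mid X_J)\ge H(B\mid A,X_J)=v_{n-j}$. Therefore
\begin{equation*}
M\ge H(Z_k\mid X_J)=H(B\mid X_J)+\delta_j\ge v_{n-j}+\delta_j .
\end{equation*}
Together with~\eqref{eq:a} for $n-j$, this gives~\eqref{eq:b}. Finally,
\begin{equation*}
R\ge H(X_J\mid Z_k)=H(B\mid Z_k)+H(X_J\mid B,Z_k).
\end{equation*}
The first term is at least $H(B\mid A,Z_k)=1-\sigma$. The second equals $1-\sigma-(v_j-\delta_j)$. This proves~\eqref{eq:c}.
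\end{IEEEproof}

For linear schemes we need a rank inequality. Its proof adapts the method of repeated intersections that Prakash and Krishnan~\cite{PK} used for exact-repair regenerating codes; see also~\cite{EMT}.

\begin{lemma}
\label{lem:rank}
Let $L_0,\ldots,L_m$ be linear maps on an $h$-dimensional space. Let $V_0,\ldots,V_m$ be subspaces such that $L_y$ is injective on $V_y$. Then for every integer $r\ge0$,
\begin{equation*}
\sum_{x<y}\dim L_x(V_y)\ge r\sum_y\dim V_y-T(r)h .
\end{equation*}
\end{lemma}
\begin{IEEEproof}
We use induction on $r$, the case $r=0$ being trivial. Put $U_y=V_y+\cdots+V_m$, $U_{m+1}=0$ and $V'_y=V_y\cap U_{y+1}$. Since $\dim V'_y=\dim V_y+\dim U_{y+1}-\dim U_y$,
\begin{equation}
\sum_y\dim V'_y\ge\sum_y\dim V_y-h.
\label{eq:drop}
\end{equation}
The map $L_x$ is injective on $V'_x\subseteq U_{x+1}$. Hence
\begin{align*}
\dim V'_x&\le\dim L_x(U_{x+1})\\
&=\sum_{y>x}\bigl(\dim L_x(U_y)-\dim L_x(U_{y+1})\bigr)\\
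&\le\sum_{y>x}\bigl(\dim L_x(V_y)-\dim L_x(V'_y)\bigr),
\end{align*}
where the last step uses $L_x(V'_y)\subseteq L_x(V_y)\cap L_x(U_{y+1})$. We sum over $x$ and apply the induction hypothesis to the $V'_y$. This gives
\begin{equation*}
\sum_{x<y}\dim L_x(V_y)\ge r\sum_y\dim V'_y-T(r-1)h .
\end{equation*}
Now use~\eqref{eq:drop} and $T(r-1)+r=T(r)$.
\end{IEEEproof}

The next lemma is the key step of the converse. A chain of users gives a lower bound on a weighted sum of the $\delta_j$, and~\eqref{eq:b} limits how large this sum can be.

\begin{lemma}
\label{lem:master}
Let $m$ and $r$ be integers with $m\le n-1$ and $1\le r\le m/2$. Put
\begin{equation*}
c=\frac{(m+1)(m-2r)}2,\qquad \tau=\Bigl\lfloor\frac{(n-2r)^2}4\Bigr\rfloor .
\end{equation*}
If $r=1$, or if the scheme is linear, then
\begin{equation}
r(m+1)(M-\eta)-T(r)\le\frac\eta2\bigl(c+(c-\tau)^+\bigr).
\label{eq:master}
\end{equation}
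\end{lemma}
\begin{IEEEproof}
For $1\le y\le n-1$, let $d_y=\min_{j\ge y}\delta_j$. This sequence is non-negative and non-decreasing, and $d_y+d_{n-y}\le\eta$ by~\eqref{eq:b}.

\underline{A chain of users:} For $r\le y\le m$, choose $j_y\ge y$ with $\delta_{j_y}=d_y$. For $0\le y<r$, choose $j_y\ge m$ with $\delta_{j_y}=d_m$. Let $J_y$ be a set of $j_y$ users that contains $0,\ldots,y-1$ but not $y$. We claim that
\begin{equation}
\sum_{y=0}^m\bigl(rv_{j_y}-y\,\delta_{j_y}\bigr)\le T(r).
\label{eq:chain}
\end{equation}
Write $Z_{<y}=(Z_0,\ldots,Z_{y-1})$. User $y$ recovers $A$ from $Z_y$ and $X_{J_y}$, so
\begin{align*}
H(Z_y\mid B,Z_{<y})&\ge H(Z_y\mid B,X_{J_y},Z_{<y})\\
&=H(A\mid B,X_{J_y},Z_{<y})\ge v_{j_y}-y\,\delta_{j_y}.
\end{align*}
The left sides sum to at most $H(A\mid B)=1$. This proves~\eqref{eq:chain} for $r=1$.

For a linear scheme, set $B=0$. Let $L_y$ be the resulting map $A\mapsto Z_y$, and let $V_y$ be the kernel of $A\mapsto X_{J_y}$. Then $L_y$ is injective on $V_y$. In units of the file dimension, $\dim V_y=v_{j_y}$ and $\dim L_x(V_y)=\delta_{j_y}$ for $x<y$. So Lemma~\ref{lem:rank} gives~\eqref{eq:chain} for every $r$.

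By~\eqref{eq:a} and~\eqref{eq:chain}, the left side of~\eqref{eq:master} is at most
\begin{equation*}
\Psi=\sum_{y=1}^m(y-r)^+d_y-T(r)\,d_m .
\end{equation*}

\underline{Pairing $y$ with $n-y$:} The coefficients in $\Psi$ sum to $T(m-r)-T(r)=c\ge0$. If $d_m\le\eta/2$, then $\Psi\le cd_m\le c\eta/2$, and we are done. Otherwise put $\theta_0=d_m-\eta/2$, so that $0<\theta_0\le\eta/2$.

For $0\le\theta<\theta_0$, let $s=s(\theta)\le m$ be the least index with $d_s>\eta/2+\theta$. Then $s>n/2$, because $2d_y\le d_y+d_{n-y}\le\eta$ for $y\le n/2$. For $y\le n-s$, we have $d_y\le\eta-d_s<\eta/2-\theta$. Hence, for $1\le y\le m$,
\begin{equation*}
d_y-\frac\eta2\le\int_0^{\theta_0}\bigl(\mathbf 1\{y\ge s\}-\mathbf 1\{y\le n-s\}\bigr)\,d\theta .
\end{equation*}
We multiply by $(y-r)^+$, sum over $y$, and subtract $T(r)\theta_0$. This yields
\begin{equation*}
\Psi-\frac{c\eta}2\le\int_0^{\theta_0}\bigl(c-T(s-1-r)-T(n-s-r)\bigr)\,d\theta .
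\end{equation*}
The two arguments of $T$ have the fixed sum $n-2r-1\ge0$. Since $T$ is convex on the integers, the sum of the two values is least when the arguments differ by at most one. It then equals $\tau$. So the integral is at most $(c-\tau)^+\eta/2$, which proves~\eqref{eq:master}.
\end{IEEEproof}

We can now describe the non-private trade-off just above the point where the cut-set bound stops being tight.

\begin{theorem}
\label{th:nonprivate}
For all $n\ge3$ and all $M$,
\begin{equation}
R^*_{2,n}(M)\ge2-2M+\frac{2(nM-1)}{\lceil3n^2/4\rceil-1}.
\label{eq:lower}
\end{equation}
As $n\to\infty$, uniformly for $1/n\le M\le8/(5n)$,
\begin{equation}
R^*_{2,n}(M)=2-2M+\frac{8(nM-1)}{3n^2}+O(n^{-3}),
\label{eq:exact}
\end{equation}
and the same holds for $\Rl_{2,n}(M)$.
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:master} with $m=n-1$ and $r=1$. Here $c=n(n-3)/2$ and $\tau=\lfloor(n-2)^2/4\rfloor\le c$. So~\eqref{eq:master} reads
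\begin{equation*}
2(nM-1)\le\eta\,(n^2-n-\tau).
\end{equation*}
Since $n^2-n-\tau=\lceil3n^2/4\rceil-1$, we obtain~\eqref{eq:lower}.

For achievability, the linear scheme of~\cite{CFL} has zero excess at $M=1/n$. Sharing memory with the scheme of Theorem~\ref{th:scheme} gives the excess
\begin{equation*}
\frac{nM-1}{n(n-1)-h_n}\qquad\text{for }1/n\le M\le M_n .
\end{equation*}
As $h_n=5n^2/8+O(n)$, this matches~\eqref{eq:exact}, and $nM_n=8/5+O(1/n)$.

It remains to cover $M_n<M\le8/(5n)$. Lemma~\ref{lem:code}, applied to the edge code with every $\delta_J=1$, gives the excess $4/(n(n-1))$ at $M=2/n$. We use this scheme on an $O(1/n)$ fraction of the files and the scheme of Theorem~\ref{th:scheme} on the rest. This changes the excess by $O(n^{-3})$.
\end{IEEEproof}

For $n=3$ and $n=4$, \eqref{eq:lower} recovers the bounds $3M+3R\ge5$ and $14M+11R\ge20$ that Tian~\cite{Tian} found by computer. Comparing~\eqref{eq:exact} with~\eqref{eq:lu} shows the effect of privacy: it raises the constant $8/3$ to $4$. Our main theorem expresses this effect as a number of users. Put
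\begin{equation*}
\gamma=\frac{4+\sqrt6}5=1.2898\ldots
\end{equation*}

\begin{theorem}
\label{th:main}
Let $K\ge3$.
\begin{enumerate}
\item[(a)] If $n\le\max\{K+1,\gamma K\}$, then $\Rl_{2,n}(M)<\Rp_{2,K}(M)$ for some $M\le2/K$.
\item[(b)] If $n\ge(3K+1)/2$, then $\Rp_{2,K}(M)\le\Rl_{2,n}(M)$ for all $M$.
\item[(c)] If $n\ge2+\sqrt{2(K+1)(K-2)}$, then $\Rp_{2,K}(M)\le R^*_{2,n}(M)$ for all $M\le2/K$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\underline{Part (a):} By monotonicity, we may take $n=\max\{K+1,\lfloor\gamma K\rfloor\}$. Example~\ref{ex:four} settles $K=3$. For $K\ge4$ we use Theorem~\ref{th:scheme}, where $M_n\le2/n<2/K$. The pair in that theorem violates~\eqref{eq:lu} if
\begin{equation}
\tfrac14(K+1)(K+2)+h_n<(K+1)(n-1).
\label{eq:violate}
\end{equation}
For $K=4$ we have $n=5$, and~\eqref{eq:violate} reads $19<20$. In general, $h_n\le(5n^2-4n-4)/8$. So~\eqref{eq:violate} holds whenever
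\begin{equation*}
q(n)=5n^2-(8K+12)n+2K^2+14K+8<0 .
\end{equation*}
Now $q(K+1)=-K^2+4K+1$ is negative for $K\ge5$. This settles $K=5$, where $n=6$. Since $5\gamma^2-8\gamma+2=0$, we have $q(\gamma K)=8-(12\gamma-14)K$, which is negative for $K\ge6$. For such $K$, the number $n$ lies between $K+1$ and $\gamma K$. So $q(n)<0$ by convexity.

\underline{A common step for (b) and (c):} Both hypotheses imply $n\ge K+1$. Consider a symmetric non-private scheme for $n$ users, and apply Lemma~\ref{lem:master} with $m=K$. Since $c$ is an integer, $c\le\tau$ holds exactly when
\begin{equation}
(n-2r)^2\ge2(K+1)(K-2r).
\label{eq:cond}
\end{equation}
In that case~\eqref{eq:master} becomes
\begin{equation*}
r(K+1)(M-\eta)-T(r)\le\tfrac14\,\eta\,(K+1)(K-2r).
\end{equation*}
With $u=1-R/2=M-\eta/2$, this rearranges to
\begin{equation}
\eta/2\ge f_r(u).
\label{eq:facet}
\end{equation}
By~\eqref{eq:b}, inequality~\eqref{eq:facet} also holds for $r=0$.

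\underline{Part (c):} The hypothesis gives~\eqref{eq:cond} for $r=1$, and this case needs no linearity. For $r=1$, \eqref{eq:facet} is equivalent to
\begin{equation*}
(K+1)(K+2)\,\eta\ge4\bigl((K+1)M-1\bigr).
\end{equation*}
Also $\eta\ge0$. So $R$ is at least the right side of~\eqref{eq:lu}, which equals $\Rp_{2,K}(M)$ for $M\le2/K$.

\underline{Part (b), $R\ge1$:} Now let the scheme be linear. We may assume $R\le2$, since $(0,2)$ is achievable with privacy. The left side of~\eqref{eq:cond} minus its right side equals
\begin{equation*}
(n-2r-K-1)^2+(K+1)(2n-3K-1),
\end{equation*}
which is non-negative. So~\eqref{eq:facet} holds for all $0\le r\le K/2$.

As $0\le u\le1/2$, we have $f(u)=f_r(u)$ for some $r\le K/2$. Hence $M=u+\eta/2\ge u+f(u)$, while $R=2-2u$. By Theorem~\ref{th:known}(b), the pair $(M,R)$ is achievable with privacy.

\underline{Part (b), $R<1$:} Let $g(w)=w-f(w)$. This function interpolates the values $\frac{t(K+1-t)}{K(K+1)}$ linearly. It is therefore concave and symmetric about $1/2$, where it is largest. Put $\Delta=v_{n-1}-\delta_{n-1}$.

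Set $B=0$, and measure dimensions in units of the file dimension. For $0\le y\le K$, let $L_y$ be the map $A\mapsto Z_y$, which has rank $\sigma$. It is injective on the kernel of $A\mapsto X_{[n]\setminus\{y\}}$, which has dimension $v_{n-1}$. Enlarge this kernel to a subspace $V_y$ of dimension $\sigma$ on which $L_y$ is still injective. For $x\ne y$,
\begin{equation*}
\dim L_x(V_y)\le\delta_{n-1}+(\sigma-v_{n-1})=\sigma-\Delta .
\end{equation*}
Lemma~\ref{lem:rank} now gives $T(K)(\sigma-\Delta)\ge r(K+1)\sigma-T(r)$ for every $r$. That is, $\Delta\le g(\sigma)$.

Put $w=1-\sigma$, so that $g(w)=g(\sigma)$. By~\eqref{eq:a} and~\eqref{eq:c},
\begin{equation*}
M+R\ge2-g(w),\qquad R\ge2w-g(w).
\end{equation*}
By Theorem~\ref{th:known}(b), the pairs
\begin{equation*}
\bigl(2-2w,\;2w-g(w)\bigr)\quad\text{and}\quad\bigl(1-g(\tfrac12),\;1\bigr)
\end{equation*}
are achievable with privacy. In each of them, memory and rate sum to at most $2-g(w)$, and $R$ lies between their two rates. Memory sharing thus gives a private scheme with rate $R$ and cache size at most $2-g(w)-R\le M$.
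\end{IEEEproof}

Parts (b) and (c) compare trade-offs. The private scheme that they provide comes from Theorem~\ref{th:known}(b), and is not assembled from the given non-private scheme.

\begin{corollary}
\label{cor:nu}
For $K\ge3$,
\begin{equation*}
\max\{K+1,\gamma K\}<\nl(K)\le\Bigl\lceil\frac{3K+1}2\Bigr\rceil ,
\end{equation*}
and the lower bound also holds for $\nu(K)$. Moreover, $\nu(3)=5$.
\end{corollary}
\begin{IEEEproof}
The bounds follow from parts (a) and (b) of Theorem~\ref{th:main}. It remains to show that $\Rp_{2,3}\le R^*_{2,5}$. For $M\le2/3$, this is part (c). For $M\ge2/3$, Theorem~\ref{th:known}(b) gives
\begin{equation*}
\Rp_{2,3}(M)\le\max\Bigl\{\frac{5-3M}3,\frac{9-5M}6,\frac{2-M}2\Bigr\}.
\end{equation*}
By~\cite[Proposition~4.9]{Tian}, each of these three terms is a lower bound on $R^*_{2,4}(M)$, and hence on $R^*_{2,5}(M)$.
\end{IEEEproof}

Where both trade-offs are known to second order, we can find the equivalent number of users exactly in the limit.

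\begin{corollary}
\label{cor:rate}
Fix $\alpha$ with $1<\alpha<(16-4\sqrt6)/5=1.2404\ldots$ Let $n_K$ be the least $n$ such that $R^*_{2,n}(\alpha/K)\ge\Rp_{2,K}(\alpha/K)$. Then
\begin{equation*}
\lim_{K\to\infty}\frac{n_K}K=\frac2{\alpha+\sqrt{\alpha^2-6\alpha+6}} .
\end{equation*}
\end{corollary}
\begin{IEEEproof}
Let $M=\alpha/K$. By Theorem~\ref{th:known}(c), $K^2$ times the optimal private excess tends to $4(\alpha-1)$. Let $n=\lfloor\beta K\rfloor$ with $1/\alpha<\beta<8/(5\alpha)$. By~\eqref{eq:exact}, $K^2$ times the optimal non-private excess tends to
\begin{equation*}
\phi(\beta)=\frac{8(\alpha\beta-1)}{3\beta^2}.
\end{equation*}
On this interval, $\phi$ increases strictly from $0$ to $5\alpha^2/8$. The assumption on $\alpha$ gives $5\alpha^2/8>4(\alpha-1)$. So $\phi(\beta)=4(\alpha-1)$ has one solution in the interval. It is the smaller root of $3(\alpha-1)\beta^2-2\alpha\beta+2=0$, which is the stated limit. The claim follows because $R^*_{2,n}$ is non-decreasing in $n$.
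\end{IEEEproof}

\section{Conclusion}

For two files, the agreement between two private users and three non-private users does not continue. Beyond $K=2$, privacy costs more than one extra user, and the number of extra users grows in proportion to $K$. The reason is that a non-private scheme can treat a file requested by a majority differently from a file requested by a minority. The same observation led to the second-order non-private trade-off in Theorem~\ref{th:nonprivate}.

We have not determined the constant of proportionality over all cache sizes. For linear schemes, $\nl(K)/K$ lies asymptotically between $1.289$ and $1.5$. For arbitrary schemes, our improvement on $2K$ users covers only $M\le2/K$ when $K\ge4$. The lower bound comes from the dual of one regenerating code, and other such codes may raise it. The corresponding question for three or more files is open.

\end{document}
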